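# WITHOUT PSEUDOMONOTONICITY, AN ANCHORED EXTRAGRADIENT ALGORITHM CAN FOLLOW ANY COMPACTLY SUPPORTED SMOOTH FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial subgradient extragradient algorithm of Rehman et al. shrinks each iterate toward the origin in order to reach the minimum-norm solution of a pseudomonotone equilibrium problem. We study it on unconstrained vector minimization problems in Euclidean spaces with smooth strongly convex objectives. These satisfy every hypothesis of their theorem except pseudomonotonicity. Without the shrinking, and with summable inertial terms, the algorithm converges on all of them. For every compactly supported smooth flow, we construct such a problem on which the anchored algorithm with zero inertia, suitably started, eventually samples any given nonconstant orbit exactly, up to a change of variables. The Hessians are arbitrarily close to the identity, and the solution set is a simplex. Consequently, the possible cluster sets are, up to isometry, precisely the continua in Euclidean spaces. With two strongly convex quadratic objectives, the algorithm always converges. With three, it can have a circle of cluster points for an open set of starting points, for all admissible parameters and any inertia that is a prescribed fraction of its upper bound.

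**Keywords.** Anchoring; Equilibrium problem; Inertial method; Limit cycle; Vector minimization.

## 1. Introduction

Given a closed convex set $C\neq\emptyset$ in a real Hilbert space $\mathbb H$ and a bifunction $f$ that vanishes on the diagonal, the equilibrium problem [2] asks for $p\in C$ with

$$f(p,y)\ge 0,\quad \forall y\in C. \tag{EP}$$

One of its standard special cases is vector minimization. For convex functions $g_0,\dots,g_d$, put

$$f(u,y)=\max_{0\le i\le d}\{g_i(y)-g_i(u)\}. \tag{1.1}$$

The solutions of (EP) are then the weak Pareto points. This bifunction satisfies $f(u,z)\le f(u,y)+f(y,z)$, so it is of Lipschitz type with arbitrarily small constants. The same triangle inequality replaces monotonicity in the existence theory of Bianchi et al. [3].

Strong convergence of extragradient methods is often obtained by Halpern's anchoring [4]; see [5] for equilibrium problems and [6] for a recent account. Rehman et al. [1] combined anchoring at the origin with inertia and a non-monotonic stepsize rule. Their main theorem gives convergence to the minimum-norm solution for pseudomonotone bifunctions. Vector minimization is among the problems that motivate [1], and pseudomonotonicity is the only hypothesis that a solvable problem (1.1) may lack.

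Several results suggest that this hypothesis might be dispensable here. Proximal methods converge for convex vector problems under mild assumptions [7], and they converge linearly for strongly convex ones [8]. Boţ and Sonntag [9] added a vanishing Tikhonov term to every objective of an inertial system and obtained strong convergence under further assumptions. On the other hand, Roy et al. [10] showed that stationarity on a Pareto set cannot be described by first derivatives of the objectives alone. This casts doubt on the identity of the limit, but not on its existence. We are led to the following question. How much of the theorem of [1] remains true for (1.1) when the objectives are smooth and strongly convex?

We answer it for unconstrained problems in Euclidean spaces.

- The cluster points always form a continuum of solutions. If the anchoring is removed and the inertial terms are summable, the iterates converge (Lemma 3.2).
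- With zero inertia, the algorithm can sample any compactly supported smooth flow without discretization error, even when the solution set is convex (Theorem 3.1). Hence every Euclidean continuum occurs as a cluster set, up to isometry (Corollary 3.1).
- For strongly convex quadratics, convergence always holds with two objectives and can fail with three (Theorem 3.2). With enough variables, quadratics reproduce any continuous vector field on a ball to any accuracy (Theorem 3.3).

The proofs use the fact that a proximal step with positive multipliers lowers all objectives equally. Désidéri [11] noted the analogous property of multiobjective steepest descent. The differences $g_i-g_j$ are then moved only by the anchoring and the inertia, and we show that the motion due to anchoring can be prescribed. Theorem 3.1 is in the spirit of Smale's embedding of arbitrary dynamics in competitive systems [12], and comparison with a limiting vector field is standard in stochastic approximation [13]. We know of no earlier result of this kind for anchored methods.

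Section 2 collects notation and known facts. Section 3 contains the main results. Section 4 analyzes two further test problems.

## 2. Preliminaries

The theorem of [1] has four hypotheses.

(C1) $f(u,y)\ge0$ implies $f(y,u)\le0$.

(C2) $f(u,z)\le f(u,y)+f(y,z)+c_1\|u-y\|^2+c_2\|y-z\|^2$ for some $c_1,c_2>0$.

(C3) Each $f(\cdot,y)$ is weakly sequentially upper semicontinuous.

(C4) Each $f(u,\cdot)$ is convex and subdifferentiable, and a solution exists.

From now on, $C=\mathbb H=\mathbb R^N$, $d\ge1$, the $g_i$ are convex and differentiable, $f$ is given by (1.1), and $S$ is the solution set. A *continuum* is a nonempty compact connected set.

**Lemma 2.1.** [14] *The subdifferential of a finite maximum of differentiable convex functions is the convex hull of the gradients of the active functions.*

**Lemma 2.2.** [15] *Let $F:[0,1]\times\mathbb R^N\to\mathbb R^N$ be continuous, let $F(0,\cdot)$ be the identity, and let preimages of bounded sets be bounded. Then $F(1,\cdot)$ is onto.*

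**Lemma 2.3.** [16] *If $\{u_n\}\subset\mathbb R^N$ is bounded and $\|u_{n+1}-u_n\|\to0$, then its cluster set is a continuum.*

**Lemma 2.4.** [17] *Let $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$. If $a_n\ge0$ and $a_{n+1}\le(1-\beta_n)a_n+o(\beta_n)$, then $a_n\to0$.*

Let $\Lambda$ be the unit simplex of $\mathbb R^{d+1}$, let $\partial\Lambda$ consist of its points with a zero entry, and put $g_\lambda=\sum_i\lambda_ig_i$. By Lemma 2.1, $u\in S$ if and only if $\nabla g_\lambda(u)=0$ for some $\lambda\in\Lambda$. Our main assumption is the following.

(H) Each $g_i$ is $\sigma$-strongly convex, with $\sigma>0$, and has an $L$-Lipschitz gradient.

Assume (H). The minimizer $p(\lambda)$ of $g_\lambda$ is unique and continuous in $\lambda$, so $S=p(\Lambda)$ is compact and (C2)–(C4) hold. Put $S^\circ=S\setminus p(\partial\Lambda)$.

A *difference map* $h:\mathbb R^N\to\mathbb R^d$ is the map $(g_1-g_0,\dots,g_d-g_0)$ followed by an invertible affine map. Thus $h(u)=h(v)$ exactly when $g_i(u)-g_i(v)$ is independent of $i$.

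Such a map is injective on $S$. Indeed, suppose that $g_i(p(\nu))-g_i(p(\lambda))=c$ for all $i$. Averaging with $\lambda$ gives $c\ge0$, and averaging with $\nu$ gives $c\le0$. Hence $p(\nu)$ minimizes $g_\lambda$ and equals $p(\lambda)$. Therefore $h|_S$ is a homeomorphism onto its image, and

$$X(h(p))=-h'(p)p,\qquad p\in S,$$

defines a continuous vector field $X$ on $h(S)$.

## 3. Main Results

We first recall the method of [1].

**Algorithm 3.1.** ***Step 0:*** Take $u_0,u_1\in C$ and *admissible parameters*. These are $\alpha\ge0$, $\zeta_1>0$, $\mu\in(0,1)$, a summable sequence $\varphi_n\ge0$, a sequence $\beta_n\in(0,1)$ with $\beta_n\to0$ and $\sum\beta_n=\infty$, and a positive sequence $\varepsilon_n=o(\beta_n)$.

***Step 1:*** Put $\hat\alpha_n=\min\{\alpha,\varepsilon_n/\|u_n-u_{n-1}\|\}$, where $\varepsilon_n/0=\infty$. Choose $\alpha_n\in[0,\hat\alpha_n]$ and set

$$e_n=\alpha_n(u_n-u_{n-1}),\qquad \chi_n=(1-\beta_n)(u_n+e_n).$$

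***Step 2:*** Let $y_n$ minimize $\zeta_nf(\chi_n,\cdot)+\frac12\|\cdot-\chi_n\|^2$ on $C$. Stop if $y_n=\chi_n$.

***Step 3:*** Take $\omega_n\in\partial_2f(\chi_n,y_n)$ with $\chi_n-\zeta_n\omega_n-y_n\in N_C(y_n)$. Let $u_{n+1}$ minimize $\zeta_nf(y_n,\cdot)+\frac12\|\cdot-\chi_n\|^2$ on $\{y:\langle\chi_n-\zeta_n\omega_n-y_n,y-y_n\rangle\le0\}$.

***Step 4:*** Put $A_n=f(\chi_n,u_{n+1})-f(\chi_n,y_n)-f(y_n,u_{n+1})$. If $A_n\le0$, set $\zeta_{n+1}=\zeta_n+\varphi_n$. Otherwise, set

$$\zeta_{n+1}=\min\Big\{\zeta_n+\varphi_n,\ \mu\frac{\|\chi_n-y_n\|^2+\|u_{n+1}-y_n\|^2}{2A_n}\Big\}.$$

A *run* is an infinite sequence produced with the stopping test ignored. It *never stops* if $y_n\ne\chi_n$ for all $n$. The inertia is *prescribed* if $\alpha_n=\theta_n\hat\alpha_n$ with $\theta_n\in[0,1]$ fixed in advance. This includes the choices $\alpha_n=\hat\alpha_n$ and $\alpha_n=0$.

Write $T_\zeta(\chi)$ for the minimizer of $\zeta f(\chi,\cdot)+\frac12\|\cdot-\chi\|^2$. By strong convexity, it is continuous in $(\zeta,\chi)\in[0,\infty)\times\mathbb R^N$. By Lemma 2.1, $y=T_\zeta(\chi)$ has a *multiplier* $\lambda\in\Lambda$ such that

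$$\chi-y=\zeta\nabla g_\lambda(y),\qquad \lambda_i>0\ \Longrightarrow\ g_i(y)-g_i(\chi)=f(\chi,y). \tag{3.1}$$

**Lemma 3.1.** *Every run satisfies $u_{n+1}=y_n=T_{\zeta_n}(\chi_n)$ and $\zeta_{n+1}=\zeta_n+\varphi_n$. In particular, $\zeta_1\le\zeta_n\le\bar\zeta:=\zeta_1+\sum_k\varphi_k$. The stopping test can be met only if $\chi_n\in S$.*

*Proof.* Since $N_C=\{0\}$, the subproblem in Step 3 is unconstrained. All indices are active for $f(y_n,\cdot)$ at $y_n$, so (3.1) gives $\chi_n-y_n\in\zeta_n\partial_2f(y_n,y_n)$. Hence $u_{n+1}=y_n$ and $A_n=0$. The last assertion follows from (3.1). □

**Lemma 3.2.** *Assume (H). Every run is bounded, $\operatorname{dist}(u_n,S)\to0$, and $\|u_{n+1}-u_n\|\to0$. Its cluster set is a continuum in $S$. If instead $\beta_n=0$ for all $n$ and $\sum\varepsilon_n<\infty$, then every run converges to a point of $S$.*

*Proof.* We use a form of the merit function of [8], namely

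$$r(u)=\min_{\lambda\in\Lambda}\big(g_\lambda(u)-\min g_\lambda\big)^{1/2}.$$

It vanishes on $S$ and satisfies $r(u)\ge\sqrt{\sigma/2}\operatorname{dist}(u,S)$. It is Lipschitz continuous because $\|\nabla g_\lambda\|^2\le2L(g_\lambda-\min g_\lambda)$.

Let $\zeta\in[\zeta_1,\bar\zeta]$, and let $y=T_\zeta(\chi)$ have multiplier $\lambda$. By (3.1) and convexity, for every $i$,

$$g_i(y)-g_i(\chi)\le f(\chi,y)=g_\lambda(y)-g_\lambda(\chi)\le-\|\chi-y\|^2/\zeta.$$

Hence $r(y)^2\le r(\chi)^2-\|\chi-y\|^2/\zeta$. Strong convexity also gives

$$r(y)^2\le\frac{\|\nabla g_\lambda(y)\|^2}{2\sigma}=\frac{\|\chi-y\|^2}{2\sigma\zeta^2}.$$

With $q=(1+2\sigma\zeta_1)^{-1/2}<1$, we obtain

$$r(y)\le q\,r(\chi),\qquad \|\chi-y\|\le\sqrt{\bar\zeta}\,r(\chi),\qquad \|y-p(\lambda)\|\le\frac{\|\chi-y\|}{\sigma\zeta_1}. \tag{3.2}$$

Put $r_n=r(u_n)$, and let $K$ denote constants independent of $n$ and of the run. By (3.2),

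$$r_{n+1}\le qr_n+K\|\chi_n-u_n\|,\qquad \|u_{n+1}-u_n\|\le K(r_n+\|\chi_n-u_n\|). \tag{3.3}$$

Moreover, $\|\chi_n-u_n\|\le\beta_n\|u_n\|+\varepsilon_n\le K\beta_n(1+r_n)$. Thus $r_{n+1}\le(q+K\beta_n)r_n+K\beta_n$.

Fix $\bar q\in(q,1)$. Only finitely many of the factors $q+K\beta_n$ exceed $\bar q$. Therefore

$$r_n\le K_0\bar q^{\,n-k}r_k+\tau_n\quad(1\le k\le n),\qquad \tau_n=K\sum_{j=1}^{n-1}\bar q^{\,n-1-j}\beta_j\to0, \tag{3.4}$$

where $K_0$ and $\tau_n$ do not depend on the run. The first assertions follow from (3.3), (3.4) and Lemma 2.3.

If $\beta_n=0$, then $\|\chi_n-u_n\|\le\varepsilon_n$. When $\sum\varepsilon_n<\infty$, (3.3) gives first $\sum r_n<\infty$ and then $\sum\|u_{n+1}-u_n\|<\infty$. □

In the next three lemmas, we assume (H), fix admissible parameters and a difference map $h$, and write $w_n=h(u_n)$. We also fix a compact set $W\subset h(S^\circ)$ and put $S_W=S\cap h^{-1}(W)\subset S^\circ$. We consider the indices for which

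$$n\ge n_0,\qquad r(u_n)\le\rho,\qquad w_n\in W. \tag{3.5}$$

In these lemmas, $o(1)$ denotes a quantity that tends to zero as $\rho\to0$ and $n_0\to\infty$, uniformly over all runs and all such indices.

**Lemma 3.3.** *If $\rho$ is small and $n_0$ is large, then (3.5) implies*

$$w_{n+1}=h(\chi_n)=w_n+\beta_n\big(X(w_n)+o(1)\big). \tag{3.6}$$

*Proof.* Let $p_n\in S_W$ satisfy $h(p_n)=w_n$. A point $p'\in S$ nearest to $u_n$ satisfies $\|p'-u_n\|=o(1)$, so $\|h(p')-h(p_n)\|=o(1)$. Since $(h|_S)^{-1}$ is uniformly continuous, $\|u_n-p_n\|=o(1)$.

Let $\lambda$ be the multiplier at step $n$. We have $\chi_n-u_n=-\beta_n(p_n+o(1))$, and (3.2) shows that $u_{n+1}$ and $p(\lambda)$ are also within $o(1)$ of $p_n$. The compact sets $S_W$ and $p(\partial\Lambda)$ are disjoint, so all entries of $\lambda$ are positive. By (3.1), $h(u_{n+1})=h(\chi_n)$. A first-order expansion of $h$ gives the second equality. □

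We call $W$ *transversal* if $N=d+1$ and there is a $C^1$ function $s$ on an open set $U\supset S_W$ such that $(h,s)$ maps $U$ diffeomorphically onto an open set, $S\cap U=\{s=0\}$, and $\langle\nabla s(p),p\rangle>0$ on $S_W$.

**Lemma 3.4.** *Let $W$ be transversal and the inertia prescribed. Given $w\in\operatorname{int}W$, $\rho>0$ and $n_0$, there are $m\ge n_0$ and a nonempty open set $O$ of pairs $(u_0,u_1)$ with the following properties.*

*(i) Every run from $O$ has $w_m\in W$ and $r(u_n)\le\rho$ for all $n\ge m$. One of these runs has $w_m=w$.*

*(ii) A run from $O$ with $w_n\in W$ for all $n\ge m$ never stops.*

*Proof.* We may decrease $\rho$ and increase $n_0$. We first show that, under (3.5),

$$s(u_n)\le0\ \Longrightarrow\ s(\chi_n)<0\ \text{ and }\ s(u_{n+1})\le0. \tag{3.7}$$

The first inequality follows from $s(\chi_n)=s(u_n)-\beta_n(\langle\nabla s(p_n),p_n\rangle+o(1))$.

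By Lemma 3.3, both $\chi_n$ and $u_{n+1}$ lie on the curve $c(\xi)=(h,s)^{-1}(w_{n+1},\xi)$, at parameters of size $o(1)$. On so short an arc, any two tangent vectors have positive inner product. Hence $\|c(\xi)-\chi_n\|$ increases strictly there for $\xi\ge s(\chi_n)$. On this curve, $f(\chi_n,\cdot)=g_\nu(\cdot)-g_\nu(\chi_n)$ for every $\nu\in\Lambda$, so $f(\chi_n,\cdot)$ is smallest at the solution $c(0)$. If $s(u_{n+1})>0$, then $c(0)$ would give a smaller value than $u_{n+1}=y_n$ in Step 2. This proves (3.7).

Choose $z\in U$ with $h(z)=w$, $s(z)<0$ and $0<r(z)<\rho/(2K_0)$. Then choose $m\ge n_0$ with $\tau_n<\min\{r(z),\rho/2\}$ for all $n\ge m$. Let $O$ consist of the starting pairs for which

$$u_m\in U,\quad h(u_m)\in\operatorname{int}W,\quad s(u_m)<0,\quad \tau_m<r(u_m)<\rho/(2K_0).$$

For prescribed inertia, $e_n$ is a continuous function of $(u_{n-1},u_n)$. Thus $O$ is open.

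By (3.4), runs from $O$ have $r(u_n)\le\rho$ for $n\ge m$. A stop at an index $k<m$ would give $r_{k+1}=0$, and hence $r_m\le\tau_m$, which is excluded. Under the assumption of (ii), later stops are excluded by (3.7) and induction.

It remains to find a run with $u_m=z$. Start from $u_0=u_1=x$. In the recursion of Lemma 3.1, multiply all $\beta_n$, $\zeta_n$ and $\theta_n$ by $\vartheta\in[0,1]$, and denote the resulting $u_m$ by $F(\vartheta,x)$. Then $F$ is continuous and $F(0,x)=x$. By (3.1),

$$u_n=\frac{u_{n+1}+\vartheta\zeta_n\nabla g_\lambda(u_{n+1})}{1-\vartheta\beta_n}-e_n,\qquad \|e_n\|\le\varepsilon_n,$$

for some $\lambda\in\Lambda$. A bound on $u_m$ therefore gives a bound on $x$, uniformly in $\vartheta$. Lemma 2.2 completes the proof. □

**Lemma 3.5.** *Let $d=2$, and identify $\mathbb R^2$ with the complex plane. Let $0<R_1<R<R_2$, let $W=\{R_1\le|w|\le R_2\}$ be transversal, and suppose that $X(w)=\gamma(|w|)w$ on $W$. Assume that $\operatorname{Re}\gamma>0$ on $[R_1,R)$, $\operatorname{Re}\gamma<0$ on $(R,R_2]$, and $\operatorname{Im}\gamma(R)\ne0$. For prescribed inertia, there is a nonempty open set of starting pairs whose runs never stop and have cluster set $\{p\in S:|h(p)|=R\}$.*

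*Proof.* Under (3.5), formula (3.6) gives

$$|w_{n+1}|=|w_n|\big(1+\beta_n(\operatorname{Re}\gamma(|w_n|)+o(1))\big).$$

Fix $\delta>0$ with $R\pm2\delta\in(R_1,R_2)$. For small $\rho$ and large $n_0$, the modulus changes by at most $\delta$ in one step. Whenever $\big||w_n|-R\big|\ge\delta$, it moves toward $R$ by at least $c\beta_n$, with $c>0$ fixed.

The runs given by Lemma 3.4 therefore remain in $W$ and never stop. Since $\sum\beta_n=\infty$, they eventually satisfy $\big||w_n|-R\big|\le2\delta$. Since $r(u_n)\to0$, the same argument applies to the tail of each run with any smaller $\delta$. Hence $|w_n|\to R$.

By (3.6), the argument of $w_n$ now changes by $\beta_n\operatorname{Im}\gamma(R)+o(\beta_n)$ at step $n$. These increments tend to zero, eventually have one sign, and have a divergent sum. So the cluster set of $\{w_n\}$ is the whole circle $|w|=R$. The conclusion follows from Lemma 3.2 and the injectivity of $h|_S$. □

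We now prove the main result. Put $b_n=-\log(1-\beta_n)$.

**Theorem 3.1.** *Let $B\subset\mathbb R^d$ be a closed ball centered at the origin. Let $V$ be a $C^\infty$ vector field supported in $\operatorname{int}B$, with flow $\Phi$, and let $\delta\in(0,1)$. There are $C^\infty$ functions $g_0,\dots,g_d$ on $\mathbb R^{d+1}$ such that $\|\nabla^2g_i-I\|\le\delta$ everywhere and $S=\Delta\times\{D\}$, where $\Delta\supset2B$ is a simplex and $D>0$. They have a difference map $h$ for which the following hold, for all admissible parameters.*

*(i) Every run satisfies $\|u_n-(w_n,D)\|\to0$. For all large $n$ with $w_n\in B$,*

$$\|w_{n+1}-\Phi_{b_n}(w_n)\|\le2\|e_n\|.$$

*(ii) If $\alpha=0$, then for each $w\in\operatorname{int}B$ there are an index $m$ and a run that never stops such that*

$$w_n=\Phi_{b_m+\dots+b_{n-1}}(w),\qquad \forall n\ge m.$$

*Proof.* Let $\Delta\supset2B$ be a simplex with vertices $a_0,\dots,a_d$. Let $\psi\in C_c^\infty(\mathbb R^{d+1})$ equal $1$ near $\Delta\times\{0\}$. For $\xi>-1$, put

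$$k(x,\xi)=\Phi_{-\log(1+\xi)}\Big(\frac{x}{1+\xi}\Big),$$

so that $k(x,0)=x$. Write $u=(x,t)$ and $s=t-D$. For large $D$, define

$$h(u)=x+\psi(x,s)\big(k(x,s/D)-x\big),\qquad g_i(u)=\tfrac12\|h(u)-a_i\|^2+\tfrac12s^2,$$

where the term containing $\psi$ is zero outside the support of $\psi$.

In the coordinates $(x,s)$, the function $h-x$ is supported in a fixed compact set, and its $C^2$ norm is $O(1/D)$. The same is then true of $g_i-\frac12\|u-(a_i,D)\|^2$. Fix $D$ so large that $\|\nabla^2g_i-I\|\le\delta$, $h$ is $2$-Lipschitz, and $(h,s)$ is a diffeomorphism of $\mathbb R^{d+1}$. In particular, (H) holds.

Up to a constant, $g_i-g_0$ equals $\langle a_0-a_i,h\rangle$, so $h$ is a difference map. With $a=\sum_i\lambda_ia_i$, we have

$$g_\lambda=\tfrac12\|h-a\|^2+\tfrac12s^2+\text{const}.$$

Since $h(x,D)=x$, it follows that $p(\lambda)=(a,D)$. Thus $S=\Delta\times\{D\}$ and $S^\circ=\operatorname{int}\Delta\times\{D\}$. The set $W=B$ is transversal, with $U=\operatorname{int}\Delta\times\mathbb R$, because $\langle\nabla s(p),p\rangle=D$ on $S$.

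On a neighborhood of $S$, we have $h(x,t)=\Phi_{\log(D/t)}(Dx/t)$. If $u$ and $(1-\beta)u$ both lie in this neighborhood, the group law of the flow gives

$$h\big((1-\beta)u\big)=\Phi_{-\log(1-\beta)}\big(h(u)\big). \tag{3.8}$$

Take $\rho$ small and $n_0$ large. Under (3.5), Lemma 3.3 and (3.8) yield

$$\|w_{n+1}-\Phi_{b_n}(w_n)\|=\|h(\chi_n)-h((1-\beta_n)u_n)\|\le2\|e_n\|. \tag{3.9}$$

The continuous map $u\mapsto u-(h(u),D)$ vanishes on $S$, and $r(u_n)\to0$ along every run. This proves (i).

For (ii), take the run with $w_m=w$ from Lemma 3.4. We have $e_n=0$, and $B$ is invariant under $\Phi$. By induction, (3.5) and (3.9) hold for all $n\ge m$, which gives the formula for $w_n$. By Lemma 3.4(ii), the run never stops. □

The description of cluster sets in Lemma 3.2 is therefore the best possible.

**Corollary 3.1.** *Let $E\subset\mathbb R^k$ be a continuum. There is a problem as in Theorem 3.1, with $d=k+1$, such that for all admissible parameters with $\alpha=0$ some run never stops and has cluster set $E\times\{(0,D)\}$.*

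*Proof.* Fix a base point in $E$. The open $1/j$-neighborhood of $E$ is connected. It therefore contains a smooth loop at the base point that passes through a finite $1/j$-net of $E$. Parametrize this loop on $[1/(j+1),1/j]$ so that it is constant near the endpoints. The loops join to form a bounded smooth curve $\Gamma(\xi)$, $\xi>0$, constant for $\xi\ge1$, whose cluster set as $\xi\downarrow0$ is $E$.

Choose nonnegative $\phi_j\in C_c^\infty(0,2)$ whose positivity sets cover $(0,1]$. Scale them so that $\phi_j$ and $\phi_j\Gamma'$ have $C^j$ norms at most $2^{-j}$, and put $\phi=\sum_j\phi_j$. Then

$$(x,\xi)\mapsto-\phi(\xi)\big(\Gamma'(\xi),1\big),$$

extended by zero for $\xi\le0$, is a smooth vector field. Multiply it by a compactly supported smooth function equal to $1$ on $\{(\Gamma(\xi),\xi):0<\xi\le1\}$, and call the result $V$.

The forward orbit of $w=(\Gamma(1),1)$ is $(\Gamma(\xi),\xi)$, where $\dot\xi=-\phi(\xi)$. Here $\xi$ decreases to zero without reaching it, so the orbit has limit set $E\times\{0\}$. Since $V$ is bounded, $b_n\to0$ and $\sum b_n=\infty$, the sampled orbit in Theorem 3.1(ii) has the same cluster set. Theorem 3.1(i) finishes the proof. □

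For quadratic objectives, we determine how many are needed for convergence to fail.

**Theorem 3.2.** *(i) If there are two objectives, both strongly convex quadratics on $\mathbb R^N$, then every run converges to a solution.*

*(ii) Write points of $\mathbb R^3$ as $(z,t)$, with $z$ complex and $t$ real. Put $a_j=3e^{2\pi\mathrm ij/3}$ and*

$$g_j(z,t)=\tfrac12|z|^2+5t^2-21t-\operatorname{Re}\big(\bar a_j(3-t+\mathrm i)z\big),\qquad j=0,1,2.$$

*These quadratics are strongly convex, and the unique minimum-norm solution is $(0,21/10)$. For all admissible parameters and any prescribed inertia, there is a nonempty open set of starting pairs whose runs never stop and have cluster set $\{|z|=\sqrt2,\ t=2\}$.*

*Proof.* (i) By Lemma 3.2, we may assume that $S$ is not a single point. Take $h=g_1-g_0$, and let $p(\lambda)$ minimize $g_0+\lambda h$ for $\lambda\in[0,1]$.

We claim that $X$ has finitely many zeros. The quantity $h'(u)u$ is unchanged by a linear change of variables. To prove the claim, we may therefore assume that, up to constants,

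$$g_0=\tfrac12\|u-v\|^2,\qquad h=\sum_j\big(\tfrac12\kappa_ju_j^2-\ell_ju_j\big).$$

With $c_j=\kappa_jv_j-\ell_j$, we have $p_j(\lambda)=v_j-\lambda c_j/(1+\lambda\kappa_j)$ and

$$h'(p(\lambda))p(\lambda)=\sum_j\Big(\frac{v_jc_j}{1+\lambda\kappa_j}-\frac{\lambda c_j^2}{(1+\lambda\kappa_j)^2}\Big).$$

Some $c_j$ is nonzero, since $S$ is not a point. If $c_j\kappa_j\ne0$ for some $j$, this rational function has a double pole at $-1/\kappa_j$. Otherwise, it is affine with slope $-\sum_jc_j^2\ne0$. In both cases it has finitely many zeros, which proves the claim.

Suppose that $\liminf w_n<\limsup w_n$. Both numbers lie in the interval $h(S)$, and $h(S^\circ)$ omits at most two points of this interval. Strictly between them, we can therefore find a nondegenerate compact interval $W\subset h(S^\circ)$ on which $X$ has no zero. By Lemma 3.3, all sufficiently late steps from $W$ go in the same direction. Since $w_{n+1}-w_n\to0$, the sequence cannot cross $W$ infinitely often in both directions. This is a contradiction. Hence $\{w_n\}$ converges, and so does $\{u_n\}$, because $h|_S$ is injective.

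(ii) The Hessian form of $g_j$ is $|z|^2+10t^2+2t\operatorname{Re}(\bar a_jz)$. It is positive definite because $|a_j|^2=9<10$. The map $h(z,t)=(3-t+\mathrm i)z$ is a difference map, and $(h,t)$ is a diffeomorphism of $\mathbb R^3$.

Put $a=\sum_j\lambda_ja_j$ and $v=3-t$. The equation $\nabla g_\lambda=0$ reads

$$z=(v-\mathrm i)a,\qquad 10t-21+\operatorname{Re}(\bar az)=0.$$

Thus, at $p(\lambda)$,

$$v=\frac9{10-|a|^2},\qquad h=(1+v^2)a,\qquad \|p(\lambda)\|^2=11v^2-15v+19-\frac9v. \tag{3.10}$$

The last expression increases strictly for $v\ge9/10$. The minimum-norm solution therefore corresponds to $a=0$, and it is $(0,21/10)$.

Since $h'(u)u=h-tz$, we have $X(h)=\gamma h$ with

$$\gamma=\frac{3-v}{v+\mathrm i}-1=\frac{(1-v)(2v-1)-\mathrm i(3-v)}{1+v^2}.$$

By (3.10), $|h|$ is a function of $|a|$ with positive derivative, so $h$ determines $a$. The circle $|a|=1$ is interior to the triangle with vertices $a_j$, whose inradius is $3/2$. On this circle, $v=1$, $t=2$, $|z|=\sqrt2$ and $|h|=2$.

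Near $|h|=2$, the value of $v$ on $S$ is a smooth strictly increasing function $v(|h|)$. There all solutions belong to $S^\circ$, and $S$ is the zero set of $s=t-3+v(|h|)$. At $|h|=2$, the real part of $\gamma$ changes sign from positive to negative, $\gamma=-\mathrm i$, and

$$\langle\nabla s(p),p\rangle=t-v'(|h|)\,|h|\operatorname{Re}\gamma=2.$$

A thin annulus around $|w|=2$ is thus transversal, and Lemma 3.5 applies with $R=2$. □

With more variables, quadratics give an approximate form of Theorem 3.1.

**Theorem 3.3.** *Let $V:\mathbb R^d\to\mathbb R^d$ be continuous, let $B$ be a closed ball of positive radius centered at the origin, and let $\eta>0$. There are strongly convex quadratics $g_0,\dots,g_d$ on some $\mathbb R^N$ and a difference map $h$ such that $B\subset h(S^\circ)$ and $\|X-V\|<\eta$ on $B$. Consequently, every run satisfies*

$$\|w_{n+1}-w_n-\beta_nV(w_n)\|\le\eta\beta_n$$

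*for all large $n$ with $w_n\in B$.*

*Proof.* Let $\Delta\supset2B$ be a simplex with vertices $a_i$. Consider the functions $\phi_\xi(a)=(1-\langle\xi,a\rangle)^{-1}$, for those $\xi$ with $|\langle\xi,a\rangle|\le1/2$ on $\Delta$. They span a dense subspace of $C(\Delta)$. Indeed, by power series expansion, a measure that annihilates them annihilates every $\langle\xi,a\rangle^k$, and hence every polynomial. Choose finitely many such $\xi_j$ and vectors $c_j\in\mathbb R^d$ with

$$\Big\|\sum_jc_j\phi_{\xi_j}(a)-a-V(a)\Big\|<\eta/2,\qquad \forall a\in\Delta.$$

Let $\delta>0$ be small. In the variables $u=(x,z,t)$, with $s=t-\delta^{-2}$, define

$$h=x+\tfrac12\sum_j\xi_jz_j^2-\delta s\sum_jc_jz_j,\qquad g_i=\tfrac12\|x\|^2+\tfrac12\sum_j(z_j-\delta)^2+\tfrac12s^2-\langle a_i,h\rangle.$$

Then $h$ is a difference map, and $\nabla^2g_i\succeq(\frac12-O(\delta))I$. For $a=\sum_i\lambda_ia_i$, the minimizer $p_a=p(\lambda)$ satisfies

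$$x=a,\qquad (1-\langle\xi_j,a\rangle)z_j=\delta-\delta s\langle a,c_j\rangle,\qquad s=-\delta\sum_j\langle a,c_j\rangle z_j.$$

Uniformly in $a\in\Delta$, we get $s=O(\delta^2)$ and $z_j=\delta\phi_{\xi_j}(a)+O(\delta^3)$. Hence $h(p_a)=a+O(\delta^2)$ and

$$-h'(p_a)p_a=-x-\sum_j\xi_jz_j^2+\delta(s+t)\sum_jc_jz_j=-a+\sum_jc_j\phi_{\xi_j}(a)+O(\delta^2).$$

Since $V$ is uniformly continuous on bounded sets, $\|X-V\|<\eta$ on $h(S)$ for small $\delta$.

For $w\in B$, the map $a\mapsto w+a-h(p_a)$ sends $\frac32B$ into itself. Brouwer's theorem gives $a\in\frac32B\subset\operatorname{int}\Delta$ with $h(p_a)=w$. The point $p_a$ determines $a$, so $p_a\in S^\circ$. The last assertion follows from Lemmas 3.2 and 3.3. □

## 4. Test Problems

We close with two problems that can be analyzed exactly. Both have closed convex solution sets, as in the pseudomonotone theory.

**Problem 4.1.** Apply Theorem 3.1 with $d=2$ and a compactly supported field satisfying $V(w)=(1-|w|^2+\mathrm i)w$ for $|w|\le2$. The solution set is a triangle in $\mathbb R^3$, with minimum-norm point $(0,D)$.

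Differentiating (3.8) at $\beta=0$ gives $X=V$. Thus Lemma 3.5 applies with $R_1=1/2$, $R=1$ and $R_2=3/2$. For all admissible parameters and any prescribed inertia, a nonempty open set of starting pairs gives runs whose cluster set is the unit circle about $(0,D)$ in this triangle. This includes the parameter sequences used for Algorithm 3.1 in the experiments of [1], with $\alpha_n=\hat\alpha_n$.

**Problem 4.2.** Strong convexity cannot be replaced by convexity in Lemma 3.2. On $\mathbb R^2$, with $u=(x,t)$, put

$$Q=\{t\ge e^{-x}\},\qquad G=\sqrt{1+\operatorname{dist}(\cdot,Q)^2},\qquad g_0=G+t,\quad g_1=G-t.$$

The function $G$ is convex, and $\nabla G(u)=(u-P_Qu)/G(u)$ is Lipschitz with norm less than $1$. Its first component $G_x$ vanishes on $Q$ and is negative elsewhere. Hence $S=Q$, and (C2)–(C4) hold. We show that every run tends to infinity.

If a proximal step changed $t$, only one index would be active. Then (3.1) would give

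$$t(\chi)-t(y)=\zeta\big(G_t(y)+\operatorname{sign}(t(y)-t(\chi))\big),$$

whose two sides have opposite signs. So the step preserves $t$, and

$$|t_{n+1}|\le(1-\beta_n)|t_n|+\varepsilon_n,\qquad x_{n+1}\ge(1-\beta_n)x_n-\varepsilon_n+\zeta_1|G_x(u_{n+1})|.$$

By Lemma 2.4, $t_n\to0$ and $\max\{-x_n,0\}\to0$.

Fix $M>0$. Since $G_x<0$ on $[-1,M]\times\{0\}$, there is $c>0$ such that, for large $n$, the inequality $x_{n+1}\le M$ implies $\zeta_1|G_x(u_{n+1})|\ge2c$. With $m_n=\min\{x_n,M\}$, it follows that

$$m_{n+1}\ge\min\{M,\ m_n-\beta_nM-\varepsilon_n+2c\}\ge\min\{M,\ m_n+c\}$$

for large $n$. Thus $x_n\ge M$ eventually, and $x_n\to\infty$.

The stopping test does not prevent this. The set $(0,\infty)^2\setminus Q$ is preserved by shrinking and, by (3.1), by the proximal step. So a run with $\alpha=0$ that starts in this set never stops.
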